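\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sZ}{\mathscr{Z}}
\newcommand{\fP}{\mathfrak{P}}
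\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Existence and Nonexistence of Robust Optimal Portfolios for Unbounded Sets of L\'evy Triplets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neufeld and Nutz showed that a constant proportion maximizes robust logarithmic or power utility when the uncertainty is a bounded convex set of L\'evy triplets. We consider unbounded sets, keeping the jump sizes bounded and the portfolio in a compact set that excludes bankruptcy. Their strategy remains optimal if the relative risk aversion exceeds one. Otherwise it can be ruined, and we find the sharp fraction of the optimal certainty equivalent rate that constant proportions guarantee. There may even be no optimal strategy at all. For closed, nondegenerate sets with finitely many jump components, we give a necessary and sufficient condition for existence, assuming finite activity in the logarithmic case.
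\end{abstract}

\section{Introduction}

We ask when the supremum is attained in the robust investment problem
\begin{equation}\label{eq:intro}
 \sup_{\pi}\inf_{P\in\fP}E^P[U(W^\pi_T)].
\end{equation}
The utility $U$ has constant relative risk aversion $1-p>0$, and $W^\pi$ is the wealth generated by the strategy $\pi$. The set $\fP$ collects the semimartingale laws for the returns whose differential characteristics stay in a convex set $\Theta$ of L\'evy triplets. For bounded $\Theta$, Neufeld and Nutz~\cite{NN18} proved that it is optimal to hold a constant proportion $\hat y$, found by maximizing a deterministic function. The maximum $\lambda$ of that function is the growth rate of the optimal certainty equivalent.

The bound on $\Theta$ removes from $\fP$ every model with unbounded stochastic volatility or jump intensity. Since $\hat y$ and $\lambda$ are defined without it, one may expect that it is only technical. We show that this is correct for $p<0$ and false for every $p\in[0,1)$. To isolate the effect, we assume throughout that jump sizes are bounded and that portfolios lie in a compact convex set on which no jump can wipe out the wealth. The value of~\eqref{eq:intro} is then still given by $\lambda$, and we use it as a benchmark.

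The first main result, Theorem~\ref{th:const}, concerns constant proportions for $p\in[0,1)$. Each of them either has the worst-case utility predicted by~\cite{NN18}, or its expected terminal wealth can be made arbitrarily small. An explicit criterion decides between the two cases, and $\hat y$ can fall into the second. Constant proportions always come arbitrarily close to a rate $\kappa\lambda$, where $\kappa$ depends only on $p$ and on the largest upward jump of the portfolio $\hat y$, and this constant is sharp. It equals $1-p$ for continuous prices, and for $p>0$ it tends to zero as the jumps become large.

The second main result, Theorem~\ref{th:exist}, concerns general strategies. Suppose that $\Theta$ is closed, that its L\'evy measures are nonnegative combinations of finitely many given ones, and that two nondegeneracy conditions hold. For $p\in(0,1)$, and for $p=0$ under finite activity, we characterize the existence of an optimal strategy. Existence fails exactly when $\Theta$ contains a half-line, starting at a worst-case triplet, with three properties: movements along it cannot be read off the price path, they do not increase the logarithmic growth of $\hat y$, and their jumps do not signal an excess return. This happens for a jump diffusion with known volatility and two jump sizes (Example~\ref{ex:two}). In a model with a known and an uncertain stable-like component and $p\in(0,1)$, an optimal strategy exists if and only if the index of the uncertain component is at least half the index of the known one (Example~\ref{ex:stable}). If only drift and volatility are unbounded, there is always an explicit optimal strategy (Proposition~\ref{pr:vol}).

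As in~\cite{NN18}, we first study a deterministic problem and then pass to the dynamic one. The martingale that links the two in \cite[Lemma~5.1]{NN18} is now only a local martingale. Nature can exploit this by accelerating the market until the wealth is small, much like the suicide strategy of~\cite{HP81}. To defend herself, the investor has to deviate from $\hat y$. This costs arbitrarily little, but an optimal strategy must earn that amount beforehand. Our criterion describes when this can be done.

Several extensions of~\cite{NN18} are available. Liang and Ma~\cite{LM20} add consumption and time-dependent uncertainty sets, which are compact. For continuous prices, \cite{BKN21} develops a duality theory and \cite{CN23} allows path-dependent uncertainty. Kim and Wong~\cite{KW26} construct saddle points for general objectives and a compact set of drifts and volatilities; their strategies, like ours, react to the observed volatility. We are not aware of an earlier criterion for attainment with an unbounded set of triplets. Nutz~\cite{Nutz16} showed in discrete time that a finite robust problem may have no solution if $U$ is unbounded above. Our mechanism is different: with one period, bounded returns and compact constraints, a maximizer always exists.

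Some ingredients have well-known origins. That too much leverage destroys logarithmic growth is a basic fact about the Kelly criterion~\cite{Thorp06}, and our use of negative powers of the wealth is Lundberg's argument from ruin theory. Scaling a position by the inverse variance is the rule studied empirically in~\cite{MM17}. The equivalence and singularity of L\'evy laws are classical~\cite{JS03,Newman72}, and the threshold of half the index is known from the identification of jump activity~\cite{AJ12}.

Section~\ref{se:problem} contains the model, the results and the examples. The deterministic problem is treated in Section~\ref{se:local}. Section~\ref{se:const} proves the results that hold for general convex $\Theta$, and Section~\ref{se:exist} proves the existence criterion.

\section{The Optimization Problem}\label{se:problem}

\subsection{The Set of Models}

We work in the framework of~\cite{NN18}. Let $X$ be the coordinate process on $\Omega=D_0(\R_+,\R^d)$, let $\F=(\cF_t)$ be its raw filtration, and let $T\in(0,\infty)$. Given a nonempty set $\Theta$ of L\'evy triplets $\theta=(b,c,F)$, we write $\fP$ for the set of laws $P$ under which $X$ is a semimartingale with absolutely continuous characteristics whose derivatives $\theta^P_t=(b^P_t,c_t,F^P_t)$ belong to $\Theta$, $P\otimes dt$-a.e. The L\'evy law with triplet $\theta$ is $P_\theta$, and $\cL_\Theta$ is the set of L\'evy measures occurring in $\Theta$. Stochastic calculus under $P$ refers to the usual augmentation of $\F$.

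The second characteristic and its derivative $c_t$ have $\F$-predictable versions that do not depend on $P$; see \cite[Theorems~2.5 and~2.6]{NN14}. Hence $[X]$ and $\cE(y^\top X)$, $y\in\R^d$, also have versions that do not depend on $P$.

\subsection{Utility and Strategies}

For $q<1$, set $U_q(x)=(x^q-1)/q$, with $U_0=\log$. We fix $p<1$ and the utility $U=U_p$, which differs from the one in~\cite{NN18} at most by a constant, and put $U(0)=U(0+)$. Let $\sC\subseteq\R^d$ be the set of permitted portfolio proportions. The following is assumed everywhere.

\begin{assumption}\label{as:basic}
The set $\Theta$ is convex. The set $\sC$ is compact, convex and contains the origin. All $F\in\cL_\Theta$ are carried by a compact set $\sZ$ such that $y^\top z>-1$ for $y\in\sC$ and $z\in\sZ$.
\end{assumption}

We fix $J\ge1$ with $1/J\le 1+y^\top z\le J$ on $\sC\times\sZ$, and use a truncation function which is the identity on $\sZ$. No bound is imposed on $b$, $c$ or the mass of $F$.

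Let $\cA$ be the set of $\F$-predictable processes with values in $\sC$. For initial capital $x_0>0$, the wealth $W^\pi=x_0\,\cE(\int\pi\,dX)$ of $\pi\in\cA$ is strictly positive. A strategy is \emph{optimal} if it attains
\[
 u(x_0)=\sup_{\pi\in\cA}\inf_{P\in\fP}E^P[U(W^\pi_T)],
\]
where $\infty-\infty=-\infty$ as in~\cite{NN18}.

\subsection{Main Results}

For $q<1$ and $y\in\sC$, let
\[
 g_q^\theta(y)=y^\top b-\frac{1-q}{2}\,y^\top cy+\int\big[U_q(1+y^\top z)-y^\top z\big]F(dz),
 \quad g_q=\inf_{\theta\in\Theta}g^\theta_q .
\]
We omit the index when $q=p$; these are the functions used in~\cite{NN18}. We will see that $g$ has a maximizer $\hat y\in\sC$, which we fix, and that
\begin{equation}\label{eq:lambda}
 \lambda:=g(\hat y)=\inf_{\theta\in\Theta}\max_{y\in\sC}g^\theta(y)\in[0,\infty).
\end{equation}
A triplet attaining this infimum is called a \emph{worst case}. The next statement provides the benchmark and settles the case $p<0$.

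\begin{proposition}\label{pr:value}
We have $u(x_0)=\inf_{P\in\fP}\sup_{\pi\in\cA}E^P[U(W^\pi_T)]=U(x_0e^{\lambda T})$. If $p<0$, the constant strategy $\hat y$ is optimal.
\end{proposition}

For $p\ge0$, an additional constraint appears. Define the set of \emph{safe} proportions,
\[
 \sS=\{y\in\sC\,|\,g_q(y)>-\infty\text{ for some }q<0\}.
\]
For $p\in[0,1)$, let $\kappa(p,0)=1-p$, and for $j>0$ let $\kappa=\kappa(p,j)$ be the positive solution of
\[
 \log(1+\kappa j)=\kappa\,U_p(1+j).
\]
Then $\kappa\le1-p$ (Lemma~\ref{le:compare}) and $\kappa(0,j)=1$. For $p>0$, we have $\kappa\le\log(1+j)/U_p(1+j)\to0$ as $j\to\infty$.

\begin{theorem}[Constant Proportions]\label{th:const}
Let $p\in[0,1)$.
\begin{enumerate}
\item For every $y\in\sC$,
\[
 \inf_{P\in\fP}E^P[U(W^y_T)]=
 \begin{cases}U(x_0e^{Tg(y)})&\text{if }y\in\sS,\\ U(0)&\text{if }y\notin\sS.\end{cases}
\]
In the second case, even $\inf_{P\in\fP}E^P[W^y_T]=0$.
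\item If $j\ge0$ is such that $\hat y^\top z\le j$ on $\sZ$, then
\[
 \sup_{y\in\sS}g(y)\ge\kappa(p,j)\,\lambda .
\]
\item For every $j\ge0$, there is a model with $d=1$, $\lambda>0$ and $\hat y\notin\sS$ in which \textup{(ii)} holds with equality.
\end{enumerate}
\end{theorem}

When the jump part stays bounded, it suffices to scale down $\hat y$ in times of high volatility. We may suppose that $\lambda>0$, since otherwise $\pi=0$ is optimal.

\begin{proposition}\label{pr:vol}
Let $p\in[0,1)$, $\lambda>0$ and $\sup_{F\in\cL_\Theta}\int|z|^2F(dz)<\infty$. Then an optimal strategy is
\[
 \hat\pi_t=\min\Big\{1,\ \frac{2\lambda}{(1-p)\,\hat y^\top c_t\hat y}\Big\}\,\hat y .
\]
\end{proposition}

\begin{example}\label{ex:vol}
Let $p\in[0,1)$, $\sC=[0,\frac1{1-p}]$ and $\Theta=\{(\mu+c/2,c,0)\,|\,c\ge0\}$. That is, the log-price has a known drift $\mu>0$ and an arbitrary volatility. Here
\[
 g^\theta_q(y)=\mu y+\tfrac12cy\big(1-(1-q)y\big),
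\]
so that $g(y)=\mu y$, $\hat y=1/(1-p)$ and $\sS=[0,1)$. The rate $\lambda=\mu/(1-p)$ is attained by $\hat\pi_t=\min\{1,2\mu/c_t\}\hat y$, whereas the supremum over constant proportions is $\mu$.
\end{example}

Unlike the volatility, a jump intensity need not be observable. We study the consequences in the following class of models.

\begin{assumption}\label{as:param}
\leavevmode
\begin{enumerate}
\item The set $\cL_\Theta$ is contained in the convex cone $\Gamma$ generated by finitely many nonzero L\'evy measures $\nu_1,\dots,\nu_m$ on $\sZ$, and $\Theta$ is closed in the finite-dimensional space $\mathbb V=\R^d\times\R^{d\times d}\times\spn\Gamma$.
\item The matrix $c$ is positive definite for all $(b,c,F)\in\Theta$.
\item Every nonzero element $(b,c,F)$ of the recession cone $\Theta^\infty=\{\zeta\in\mathbb V\,|\,\Theta+\zeta\subseteq\Theta\}$ satisfies $|\hat y^\top b|+\hat y^\top c\hat y+\int(\hat y^\top z)^2F(dz)>0$.
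\end{enumerate}
\end{assumption}

The span is formed by identifying measures with their densities with respect to $\nu=\sum_i\nu_i$. The elements $\zeta=(b^\zeta,c^\zeta,F^\zeta)$ of $\Theta^\infty$ are again L\'evy triplets. Condition~(iii) says that each unbounded direction affects the portfolio $\hat y$. For $d=1$ it is automatic, apart from the trivial case $\hat y=0$.

Let $H(F,F')^2=\int(\sqrt{dF}-\sqrt{dF'})^2$. We use the equivalence relation
\[
 \theta\sim\theta'\quad\Longleftrightarrow\quad c=c'\ \text{ and }\ H(F,F')<\infty
\]
and its \emph{classes} $[\theta]=\{\theta'\in\Theta\,|\,\theta'\sim\theta\}$. For positive definite $c$, the relation means that $P_\theta$ and $P_{\theta'}$ are not singular on $\cF_T$. Finally, the \emph{excess} of $\theta\in\Theta$ is
\[
 \gamma(\theta)=g^\theta(\hat y)-\lambda\ge0 .
\]

\begin{definition}\label{de:trap}
Let $\hat\theta$ be a worst case. A Borel set $N\subseteq\R^d$ is a \emph{signal} for $[\hat\theta]$ if there is $C<\infty$ such that
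\[
 F(N)\le C\gamma(\theta)\quad\text{for all }\theta=(b,c,F)\in[\hat\theta].
\]
Given $\zeta\in\Theta^\infty\setminus\{0\}$, the pair $(\hat\theta,\zeta)$ is a \emph{trap} if
\begin{enumerate}[label=(\alph*)]
\item $\hat\theta+\zeta\sim\hat\theta$,
\item $g_0^\zeta(\hat y)\le0$,
\item $F^\zeta(N)=0$ for every signal $N$ for $[\hat\theta]$.
\end{enumerate}
\end{definition}

Condition~(b) involves the logarithmic growth rate, whatever the value of $p$. As $\gamma(\hat\theta)=0$, condition~(c) holds whenever $F^\zeta$ is absolutely continuous with respect to the L\'evy measure of $\hat\theta$.

\begin{theorem}[Existence]\label{th:exist}
Let $p\in[0,1)$ and let Assumption~\ref{as:param} hold. Then $\hat y$ is unique and a worst case exists.
\begin{enumerate}
\item There is a constant optimal strategy if and only if $g_0^\zeta(\hat y)>0$ for all $\zeta\in\Theta^\infty\setminus\{0\}$.
\item If there is a trap, there is no optimal strategy.
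\item Suppose that $p>0$, or that $p=0$ and $\nu_1,\dots,\nu_m$ are finite. If there is no trap, there is an optimal strategy.
\end{enumerate}
\end{theorem}

\begin{example}\label{ex:two}
Let $p\in[0,1)$, $\sC=[0,1]$, $s_0\in[0,1]$ and
\[
 \Theta=\{(2,1,0)+s\zeta\,|\,s\ge s_0\},\qquad\zeta=(\tfrac12,0,\delta_1+\delta_{-1/2}).
\]
The stock is a geometric Brownian motion which doubles and halves at a common, uncertain rate $s$. We have $g_q^\zeta(y)=U_q(1+y)+U_q(1-y/2)$, so that $g^\zeta\ge g^\zeta_0\ge0$ on $\sC$ and $g_0^\zeta(1)=0$. Thus $s=s_0$ gives a worst case $\hat\theta$. The derivative of $g^{\hat\theta}$ at $y=1$ is $1+p+s_0(2^{p-1}-2^{-p})>0$, and hence $\hat y=1$. No constant strategy is optimal.

If $s_0>0$, then $(\hat\theta,\zeta)$ is a trap, and \emph{there is no optimal strategy for any $p\in[0,1)$}. If $s_0=0$, the excess is $s\,g^\zeta(1)$, so $\{1,-1/2\}$ is a signal exactly when $p>0$. In that case the worst case is unique, and we conclude that an optimal strategy exists if and only if $p>0$.

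Let $s_0=0$, $p>0$ and $k\in[0,1]$, and enlarge $\Theta$ by allowing the drift to be lowered by up to $k\,g^\zeta(1)\,s/(1+s)$. This changes none of $\hat y$, $\lambda$, $\hat\theta$ and $\Theta^\infty$. The smallest excess at rate $s$ is now $g^\zeta(1)\,s(1-k+s)/(1+s)$. An optimal strategy therefore exists for $k<1$, but not for $k=1$.
\end{example}

\begin{example}\label{ex:stable}
For $\alpha\in(0,2)$, let $\zeta_\alpha$ be the triplet of the returns of a stock whose logarithm is the symmetric pure-jump L\'evy process with L\'evy density $|x|^{-1-\alpha}\1_{|x|\le1}$. Let $p\in(0,1)$, $\sC=[0,1]$, $\alpha,\beta\in(0,2)$ and
\[
 \Theta=\{(\mu,1,0)+\zeta_\alpha+s\zeta_\beta\,|\,s\ge0\}.
\]
We have $g^{\zeta_\beta}(1)>g^{\zeta_\beta}_0(1)=0$. For large $\mu$, it follows that $\hat y=1$ and that $s=0$ is the only worst case. Conditions (b) and (c) hold for $\zeta_\beta$. Condition~(a) fails for $\beta\ge\alpha$, and for $\beta<\alpha$ it amounts to $\int_0^1x^{\alpha-2\beta-1}dx<\infty$. Therefore, \emph{an optimal strategy exists if and only if $\beta\ge\alpha/2$}.
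\end{example}

\begin{remark}
(i) If $\fP$ is replaced by the set of its L\'evy laws, the value does not change and $\hat y$ is always optimal; see~\eqref{eq:levy}. The equivalence of the two problems in \cite[Remark~2.7]{NN18} thus extends to the values but not to the strategies.

(ii) For $p=0$ and infinite activity, we prove only that the absence of traps is necessary. The construction in Lemma~\ref{le:suff} does not control the negative part of $\log W_T$.
\end{remark}

\section{The Local Analysis}\label{se:local}

The letter $C$ denotes a finite constant that may change from line to line. The function $g^\theta_q(y)$ is continuous and concave in $y$, linear in $\theta$, and vanishes at $y=0$. For any nonempty convex $K\subseteq\Theta$, the minimax theorem \cite[Theorem~4.2]{Sion58} yields, as in \cite[Proposition~3.4]{NN18},
\begin{equation}\label{eq:minimax}
 \max_{y\in\sC}\inf_{\theta\in K}g^\theta(y)=\inf_{\theta\in K}\max_{y\in\sC}g^\theta(y).
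\end{equation}
This gives~\eqref{eq:lambda}. Since $U_q(x)$ increases with $q$, so does $g^\theta_q(y)$, and Taylor's formula shows that
\begin{equation}\label{eq:taylor}
 g^\theta_q(y)\ge g^\theta(y)-C\Big(y^\top cy+\int|z|^2F(dz)\Big),\qquad -1\le q\le p.
\end{equation}
The next lemma trades a smaller position for a higher risk aversion, uniformly in $\theta$.

\begin{lemma}\label{le:compare}
Let $p\in[0,1)$, $j\ge0$ and $\hat y^\top z\le j$ on $\sZ$. The number $\kappa=\kappa(p,j)$ is well defined and at most $1-p$. For every $a\in(0,1)$ there is $q<p$ such that $g_q(a\hat y)\ge a\lambda$. If $a<\kappa$, we can take $q<0$.
\end{lemma}

\begin{proof}
For $j>0$, the function $a\mapsto a^{-1}\log(1+aj)=\int_0^j(1+au)^{-1}du$ is strictly decreasing. At $0+$, it equals $j>U_p(1+j)$. At $1-p$, it is at most $\int_0^j(1+u)^{p-1}du=U_p(1+j)$, by Bernoulli's inequality. This proves the first claim.

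Suppose that $q<p$ satisfies
\begin{equation}\label{eq:aq}
 a(1-q)\le1-p\qquad\text{and}\qquad U_q(1+aj)\ge aU_p(1+j).
\end{equation}
Let $\phi(u)=U_q(1+au)-aU_p(1+u)$ and $r=(1-p)/(1-q)\in[a,1)$. Then $\phi'(u)$ has the sign of $(1+u)^r-1-au$, a concave function which vanishes at the origin and has nonnegative slope there. Hence $\phi'\le0$ on $(-1,0]$, and on $[0,\infty)$ the sign of $\phi'$ can only change from positive to negative. As $\phi(0)=0\le\phi(j)$, we obtain $\phi\ge0$ on $(-1,j]$. The first inequality in~\eqref{eq:aq} takes care of the diffusion term, so that $g_q^\theta(a\hat y)\ge ag^\theta(\hat y)\ge a\lambda$ for all $\theta\in\Theta$.

The second inequality in~\eqref{eq:aq} is void for $j=0$. Apart from that, both inequalities are strict at $q=p$, and also at $q=0$ if $a<\kappa$. They therefore persist when $q$ is decreased slightly.
\end{proof}

For the rest of this section, let $p\in[0,1)$ and let Assumption~\ref{as:param} hold. We fix a norm on $\mathbb V$. Recall that if $\theta_n\in\Theta$ and $|\theta_n|\to\infty$, the limit points of $\theta_n/|\theta_n|$ belong to $\Theta^\infty$. We also note that
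\begin{equation}\label{eq:coeff}
 F=\sum_ix_i\nu_i\ \text{ with }x_i\ge0\quad\text{implies}\quad\max_ix_i\le C\int|z|^2F(dz),
\end{equation}
and that $F\mapsto F(N)\in[0,\infty]$ is lower semicontinuous on $\Gamma$ for each Borel set $N$.

\begin{lemma}\label{le:rec}
\leavevmode
\begin{enumerate}
\item We have $g^\theta(\hat y/2)\to\infty$ as $|\theta|\to\infty$ in $\Theta$. The worst cases form a nonempty compact set, and $\hat y$ is the only maximizer of $g$ and of $g^{\hat\theta}$, for any worst case $\hat\theta$.
\item If $\zeta\in\Theta^\infty\setminus\{0\}$ and $g_0^\zeta(\hat y)\le0$, then $g_q^\zeta(\hat y)<0$ for all $q<0$.
\item Let $N$ be a Borel set. Suppose that along a sequence of integers $n\to\infty$, the triplets $\theta_n=(b_n,c_n,F_n)\in\Theta$ satisfy
\[
 g^{\theta_n}_{-1/n}(\hat y)\le-n\big(1+F_n(N)\big).
\]
Then $|\theta_n|\to\infty$, and any limit point $\zeta$ of $\theta_n/|\theta_n|$ satisfies $g_0^\zeta(\hat y)\le0$ and $F^\zeta(N)=0$.
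\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta\in\Theta^\infty\setminus\{0\}$. As $g^{\theta+s\zeta}(\hat y)\ge\lambda$ for all $\theta\in\Theta$ and $s\ge0$, we have $g^\zeta(\hat y)\ge0$. If $\hat y^\top c^\zeta\hat y+\int(\hat y^\top z)^2dF^\zeta>0$, then $g_q^\zeta(a\hat y)$ is strictly concave in $a$ and $g^\zeta_q(\hat y)$ is strictly increasing in $q$. Otherwise $g^\zeta_q(a\hat y)=a\hat y^\top b^\zeta$, where $\hat y^\top b^\zeta>0$ by Assumption~\ref{as:param}(iii). This proves~(ii), and also that $g^\zeta(\hat y/2)>0$.

The latter implies the first claim in~(i). Thus the continuous function $\theta\mapsto\max_\sC g^\theta$ has compact sublevel sets in $\Theta$. If $\hat\theta$ minimizes it, any maximizer of $g$ maximizes $g^{\hat\theta}$, which is strictly concave.

For~(iii), the bound $|g^\theta_q(\hat y)|\le C|\theta|$, $q\in[-1,0]$, gives $1+F_n(N)\le C|\theta_n|/n$. It remains to divide by $|\theta_n|$ and use the joint continuity of $g_q^\theta(\hat y)$ in $(q,\theta)$.
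\end{proof}

Next, we describe the classes by a finite recursion. For a face $G$ of the polyhedral cone $\Gamma$, let $\nu_G$ be the sum of those $\nu_i$ which lie in $G$. The elements of $\spn G$ have bounded densities with respect to $\nu_G$; let $R_G$ be the subspace where the density is in $L^2(\nu_G)$. Given $F\in\Gamma$, set $G_0=\Gamma$ and
\begin{equation}\label{eq:faces}
 G_{n+1}=\text{the smallest face of $\Gamma$ containing }G_n\cap(F+R_{G_n}).
\end{equation}
The faces $G_n=G_n(F)$ contain $F$, decrease, and are constant for $n\ge m$. Let $\cR$ be the finite family of the subspaces $\R^d\times\{0\}\times R_G$ of $\mathbb V$.

\begin{lemma}\label{le:class}
For $\theta=(b,c,F)\in\Theta$, we have $[\theta]=\Theta\cap(\theta+R)$, where $R\in\cR$ corresponds to the face $G_m(F)$.
\end{lemma}

\begin{proof}
Let $F',F''$ belong to a face $G$ and have densities $f',f''$ with respect to $\nu_G$. Consider the identity
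\[
 (f'-f'')^2=(\sqrt{f'}-\sqrt{f''})^2(\sqrt{f'}+\sqrt{f''})^2.
\]
The last factor is bounded, so $H(F',F'')<\infty$ implies $F'-F''\in R_G$. The converse holds if $F'$ is in the relative interior of $G$, because $f'$ is then bounded away from zero.

By the first observation and induction, $\{F'\in\Gamma\,|\,H(F,F')<\infty\}$ is contained in $G_n\cap(F+R_{G_n})$ for all $n$. For $G=G_m$, the convex set $G\cap(F+R_G)$ lies in no smaller face and hence meets the relative interior of $G$. By the second observation, all its elements are at finite distance from each other. Since $G=\Gamma\cap\spn G$, the claim follows.
\end{proof}

In particular, the classes are closed and convex. We call a class \emph{critical} if it contains a worst case. By~\eqref{eq:minimax} and the compactness of the sublevel sets found above,
\begin{equation}\label{eq:noncrit}
 \text{a class $K$ is not critical}\quad\Longleftrightarrow\quad\max_{y\in\sC}\inf_{\theta\in K}g^\theta(y)>\lambda.
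\end{equation}

Signals can also be reduced to a finite list. A \emph{cell} is a set of positive $\nu$-measure of the form $\{z\,|\,\frac{d\nu_i}{d\nu}(z)>0\text{ exactly for }i\in I\}$, where $I\subseteq\{1,\dots,m\}$. On a cell $Z$, each $F\in\Gamma$ either vanishes or is equivalent to $\nu$. Moreover, there is a finite measure $\mu_Z$, equivalent to $\nu|_Z$, such that
\begin{equation}\label{eq:muZ}
 F|_Z\ge F(Z)\,\mu_Z\quad\text{for all }F\in\Gamma\text{ with }F(Z)<\infty.
\end{equation}
Indeed, take the minimum of the measures $\nu_i|_Z/\nu_i(Z)$ over all $i$ with $0<\nu_i(Z)<\infty$. If there is no such $i$, the condition is void.

\begin{lemma}\label{le:notrap}
For a critical class $K$, let $N_K$ be the union of the cells which are signals for $K$. Then $N_K$ is a signal and contains every signal up to a $\nu$-nullset. If there is no trap, there are $q<0$ and $M<\infty$ such that
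\begin{equation}\label{eq:notrap}
 g^\theta_q(\hat y)\ge-M\big(1+F(N_K)\big)
\end{equation}
for all critical classes $K$ and all $\theta=(b,c,F)\in K$.
\end{lemma}

\begin{proof}
Finite unions of signals are signals. Let $(\hat b,\hat c,\hat F)\in K$ be a worst case, $N$ a signal, and $Z$ a cell with $\nu(N\cap Z)>0$. As $\hat F(N)=0$, we have $\hat F(Z)=0$, and then $F(Z)\le H(F,\hat F)^2<\infty$ throughout $K$. Now~\eqref{eq:muZ} gives $F(Z)\le F(N)/\mu_Z(N)$, so $Z$ is a signal.

If~\eqref{eq:notrap} fails for all $q$ and $M$, choose $\theta_n\in K_n$ violating it for $q=-1/n$ and $M=n$. Write $K_n=\Theta\cap(\hat\theta_n+R_n)$ with a worst case $\hat\theta_n$ and $R_n\in\cR$. Along a subsequence, $R_n=R$ and $N_{K_n}=N$ do not depend on $n$. Let $\zeta$ be a limit point as in Lemma~\ref{le:rec}(iii). The $\hat\theta_n$ are bounded, so $\zeta\in R$. Hence $\hat\theta_n+\zeta\in K_n$, and $(\hat\theta_n,\zeta)$ is a trap for each $n$ in the subsequence.
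\end{proof}

\section{Proofs for General Convex Sets}\label{se:const}

In this section, only Assumption~\ref{as:basic} is used. The identity $U(xx')=U(x)+x^pU(x')$ allows us to take $x_0=1$ from now on. It also shows that $E[U(W)]\ge U(x)$ is equivalent to $E[U(W/x)]\ge0$.

Let $P\in\fP$, $\pi\in\cA$, $\ell\in\R$ and $V_t=W^\pi_te^{-\ell t}$. By It\^o's formula,
\begin{equation}\label{eq:ito}
 U_q(V_t)-\int_0^tV_s^q\big(g_q^{\theta^P_s}(\pi_s)-\ell\big)\,ds\quad\text{is a local martingale.}
\end{equation}
If $|b^P|+|c|+\int|z|^2dF^P$ is bounded, then $\sup_{t\le T}V_t^r$ is integrable for all $r\in\R$ and the local martingale is a martingale. In particular,
\begin{equation}\label{eq:levy}
 E^{P_\theta}[U(W^\pi_T)]\le U\big(e^{T\max_\sC g^\theta}\big),\qquad E^{P_\theta}[U(W^y_T)]=U\big(e^{Tg^\theta(y)}\big).
\end{equation}

The strategies built below switch when a right-continuous process that does not depend on $P$ first exceeds a level. Computed along the rationals, such times are stopping times of $(\cF_{t+})$. Since this filtration has the same predictable sets as $\F$ on $(0,\infty)$, the strategies belong to $\cA$.

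We begin by showing that a slightly smaller position, combined with a take-profit rule, is nearly optimal.

\begin{lemma}\label{le:profit}
Let $p\in[0,1)$ and $a\in(0,1)$. There is $L=L(a)>1$ with the following property. For $P\in\fP$ and a stopping time $\rho\le T$, let
\[
 V_t=e^{-a\lambda(t-\rho)}\,W^{a\hat y}_t/W^{a\hat y}_\rho,\qquad\sigma=\inf\{t\ge\rho\,|\,V_t>L\}\wedge T.
\]
Then
\[
 E^P\big[U\big(e^{-a\lambda(T-\rho)}\,W^{a\hat y}_\sigma/W^{a\hat y}_\rho\big)\,\big|\,\cF_\rho\big]\ge0 .
\]
\end{lemma}

\begin{proof}
Take $q<p$ from Lemma~\ref{le:compare}, and $L$ so large that $U(xe^{-\lambda T})\ge U_q(x)$ for $x\ge L$. On $[\rho,\sigma]$, the process $U_q(V)$ is a local submartingale by~\eqref{eq:ito}, and it is bounded above by $U_q(JL)$. Thus $E^P[U_q(V_\sigma)|\cF_\rho]\ge0$. The random variable in the claim is $U(V_\sigma e^{-a\lambda(T-\sigma)})$. It dominates $U_q(V_\sigma)$, by the choice of $L$ if $\sigma<T$ and by $U\ge U_q$ if $\sigma=T$.
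\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:value}]
By~\eqref{eq:levy} and~\eqref{eq:lambda}, the inf-sup value is at most $U(e^{\lambda T})$. If $p<0$, then $U(W^{\hat y}_te^{-\lambda t})$ is a local submartingale which is bounded above, so $\hat y$ attains that bound. If $p\ge0$, Lemma~\ref{le:profit} with $\rho=0$ shows that $a\hat y\1_{[0,\sigma]}$ guarantees $U(e^{a\lambda T})$, and we let $a\uparrow1$.
\end{proof}

The following replaces the martingale argument of~\cite{NN18}. Its proof is a maximal inequality of Ottaviani's type.

\begin{lemma}\label{le:verify}
Let $p\in[0,1)$, $q<0$ and $P\in\fP$. Let $V>0$ be a semimartingale with $V_0=1$ such that $U(V)$ is a local submartingale on $[0,T]$. Suppose that $V^qD$ is a local supermartingale for an adapted process $D$ with values in some interval $[1/C,C]$. Then $E^P[U(V_T)]\ge0$.

In particular, if $g^{\theta^P_t}(\pi_t)\ge\ell$ and $g_q^{\theta^P_t}(\pi_t)$ is bounded below, $P\otimes dt$-a.e., then $E^P[U(W^\pi_T)]\ge U(e^{\ell T})$.
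\end{lemma}

\begin{proof}
The positive process $V^qD$ is a supermartingale. Hence we have $E[(V_T/V_\tau)^q|\cF_\tau]\le C^2$ for all stopping times $\tau\le T$. This shows that $U(V_T)^-$ is integrable, and that $P[V_T>\delta V_\tau|\cF_\tau]\ge1/2$ for a constant $\delta>0$. Taking for $\tau$ the first passage time above $x$, capped at $T$, we obtain
\[
 P\Big[\sup_{t\le T}V_t>x\Big]\le2P[V_T>\delta x],\qquad x>0.
\]
If $E[U(V_T)^+]=\infty$, there is nothing left to prove. Otherwise $\sup_{t\le T}U(V_t)^+$ is integrable, and Fatou's lemma along a localizing sequence gives the claim. The last assertion follows from~\eqref{eq:ito}, with a deterministic $D$.
\end{proof}

Next, we construct the laws that ruin an unsafe proportion.

\begin{lemma}\label{le:ruin}
Let $y\in\sC$ and $\Theta'\subseteq\Theta$ satisfy $\inf_{\theta\in\Theta'}g^\theta_q(y)=-\infty$ for all $q<0$. Then there are laws $P\in\fP$ under which $E^P[W^y_T]$ is arbitrarily small. If a L\'evy law $\bar P$ dominates all $P_\theta$, $\theta\in\Theta'$, on $\cF_T$, these laws satisfy $P\ll\bar P$ on $\cF_T$.
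\end{lemma}

\begin{proof}
Fix $x\in(0,1)$ and $t>0$, and let $\tau_x=\inf\{s\,|\,W^y_s\le x\}$. Let $q<0$ and $\theta\in\Theta'$ be such that $\psi:=qg_q^\theta(y)>0$. Under $P_\theta$, the process $(W^y_s)^qe^{-\psi s}$ is a martingale and $W^y\ge x/J$ on $[0,\tau_x]$. Optional sampling at $\tau_x\wedge t$ yields
\[
 P_\theta[\tau_x\le t]\ge(x/J)^{|q|}-e^{-\psi t}.
\]
Choosing first $q$ close to zero and then $\psi$ large, we see that
\begin{equation}\label{eq:hit}
 \sup_{\theta\in\Theta'}P_\theta[\tau_x\le t]=1 .
\end{equation}

Let $\eps\in(0,1)$ and $T_i=T(1-2^{-i})$. Consider a process $Y$ on $[0,T)$ with independent increments and triplet $\theta_i\in\Theta'$ on $(T_{i-1},T_i]$, and let $\tau$ be the first time that $\cE(y^\top Y)\le\eps$. We choose $\theta_i$ inductively. Take $k_i\ge1$ such that $\cE(y^\top Y)_{T_{i-1}}>k_i$ has probability at most $2^{-i-1}$, and apply~\eqref{eq:hit} with $x=\eps/k_i$ and $t=T_i-T_{i-1}$ to make the probability of $\{\tau>T_i\}$ at most $2^{-i}$. Then $\tau<T$ a.s.

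Let $Y'$ be an independent L\'evy process with triplet $\theta_1$, and let $P$ be the law of $Y_{t\wedge\tau}+Y'_{t\vee\tau}-Y'_\tau$. Almost surely, only finitely many triplets are used. This process is therefore a semimartingale, and its differential characteristics are $\Theta'$-valued and predictable in its own augmented filtration. Thus $P\in\fP$, and $E^P[W^y_T]\le\eps e^{T|y^\top b_1|}$, where $b_1$ is the drift of $\theta_1$. The choice of $\theta_1$ is irrelevant for $\tau<T$, so we may keep it fixed as $\eps\to0$.

On $\{\tau\le T_i\}$, the law $P$ agrees with the one obtained by switching to $Y'$ at $\tau\wedge T_i$. That law is pasted from finitely many L\'evy laws, and the product of their densities is a density with respect to $\bar P$ on $\cF_T$. The last claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:const}]
(i) For $y\in\sS$, combine~\eqref{eq:levy} with Lemma~\ref{le:verify} for $\ell=g(y)$. For $y\notin\sS$, use Lemma~\ref{le:ruin} and Jensen's inequality.

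(ii) For $0<a<\kappa$, Lemma~\ref{le:compare} gives $a\hat y\in\sS$ and $g(a\hat y)\ge a\lambda$.

(iii) For $j=0$, see Example~\ref{ex:vol}. For $j>0$, let $\sC=[0,1]$, $\sZ=\{j\}$ and
\[
 \Theta=\big\{\big(1+sj-sU_p(1+j),\,0,\,s\delta_j\big)\,\big|\,s\ge0\big\}.
\]
Then $g_q^\theta(y)=y+s[U_q(1+yj)-yU_p(1+j)]$. For $q=p$, the bracket is nonnegative by concavity, so $g(y)=y$ and $\hat y=\lambda=1$. For $y>0$, the bracket is nonnegative for some $q<0$ if and only if $\log(1+yj)>yU_p(1+j)$. Hence $\sS=[0,\kappa)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:vol}]
By the concavity of the jump term,
\[
 g^\theta(a\hat y)\ge a\lambda+\tfrac{1-p}{2}\,a(1-a)\,\hat y^\top c\hat y,\qquad a\in[0,1],\ \theta\in\Theta.
\]
The factor $a$ in the definition of $\hat\pi_t$ makes the right-hand side equal to $\lambda$. Moreover, $\hat\pi_t^\top c_t\hat\pi_t\le2\lambda/(1-p)$, so $g^{\theta^P_t}_{-1}(\hat\pi_t)$ is bounded below by~\eqref{eq:taylor}. Lemma~\ref{le:verify} applies under each $P\in\fP$.
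\end{proof}

\section{Proofs for the Existence Criterion}\label{se:exist}

We now prove Theorem~\ref{th:exist}, so $p\in[0,1)$ and Assumption~\ref{as:param} holds. The first sentence of the theorem is part of Lemma~\ref{le:rec}(i). By Theorem~\ref{th:const}(i), a constant optimal strategy exists if and only if $\hat y\in\sS$. Assertion~(i) thus follows from parts (ii) and~(iii) of Lemma~\ref{le:rec}, with $N=\emptyset$.

\subsection{Sufficiency}

The first step is to show that the investor can observe the class of the current triplet.

\begin{lemma}\label{le:observe}
There is an $\F$-predictable process $(v_t,R_t)$ with values in $\mathbb V\times\cR$ such that $[\theta^P_t]=\Theta\cap(v_t+R_t)$ holds $P\otimes dt$-a.e., for all $P\in\fP$.
\end{lemma}

\begin{proof}
Call a family of processes indexed by $P\in\fP$ \emph{observable} if one $\F$-predictable process agrees with each of them $P\otimes dt$-a.e. Let $G$ be a face of $\Gamma$, and let $\Lambda$ be an $\F$-predictable set on which $F^P_t\in G$ a.e., for all $P$. We claim that $\1_\Lambda\,\ell(F^P)$ is observable for every linear functional $\ell$ on $\spn G$ that vanishes on $R_G$.

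For a bounded Borel function $\varphi$ vanishing near the origin, let $\ell_\varphi(F)=\int\varphi\,dF$. The pairs $(\varphi,\ell_\varphi)$ form a subspace of $L^2(\nu_G)\times(\spn G)^*$. If $(f,F)\in L^2(\nu_G)\times\spn G$ annihilates it, then $dF/d\nu_G=-f$, so that $F\in R_G$ and $\ell(F)=0$. By the Hahn--Banach theorem, $(0,\ell)$ is in the closure of the subspace. Choose $\varphi_n$ with $\int\varphi_n^2\,d\nu_G\le2^{-n}$ and $\ell_{\varphi_n}\to\ell$. Under $P$,
\[
 I^n_t:=\sum_{s\le t}\1_\Lambda(s)\varphi_n(\Delta X_s)=\int_0^t\1_\Lambda(s)\,\ell_{\varphi_n}(F^P_s)\,ds+M^n_t
\]
with local martingales $M^n$. By~\eqref{eq:coeff},
\[
 \sum_n\langle M^n\rangle_t\le C\int_0^t\!\!\int|z|^2F^P_s(dz)\,ds<\infty .
\]
Localization gives $\sum_n(M^n_t)^2<\infty$ a.s. Thus $I_t=\limsup_nI^n_t$, which is $\cF_t$-measurable and does not depend on $P$, equals $\int_0^t\1_\Lambda\ell(F^P_s)\,ds$ a.s. Let $t_k$ be the last multiple of $2^{-k}$ strictly before $t$. The process $\limsup_k2^k(I_{t_k}-I_{t_k-2^{-k}})$, with infinite values replaced by zero throughout, is $\F$-predictable. By Lebesgue's differentiation theorem, it proves the claim.

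Let $\Pi_G$ be a linear projection of $\spn G$ with kernel $R_G$. Suppose that the face $G_n=G_n(F^P_t)$ is observable, as is the case for $n=0$. Applying the claim on each of the sets $\{G_n=G\}$, we find that $\Pi_{G_n}F^P_t$ is observable. By~\eqref{eq:faces}, $G_{n+1}$ is a function of these two quantities. This function is Borel, since $G\cap(F+R_G)\not\subseteq G'$ means that $F$ lies in the $\sigma$-compact set $(G\setminus G')+R_G$. By induction, $G_m$ and $\Pi_{G_m}F^P_t$ are observable. In view of Lemma~\ref{le:class}, we can take $v_t=(0,c_t,\Pi_{G_m}F^P_t)$ and $R_t=\R^d\times\{0\}\times R_{G_m}$.
\end{proof}

The optimal strategy first collects a surplus $\eta$, either from time spent in noncritical classes or from a jump in a signal. It then spends this surplus on the rule of Lemma~\ref{le:profit}.

\begin{lemma}\label{le:suff}
If $p\in(0,1)$ and there is no trap, an optimal strategy exists.
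\end{lemma}

\begin{proof}
\emph{Step 1: Selection.} There are an $\F$-predictable set $\Lambda$ and $\F$-predictable processes $\pi_t\in\sC$, $\eps_t\in(0,1]$ and $N_t$ (a union of cells) such that the following holds $P\otimes dt$-a.e., for all $P\in\fP$. Off $\Lambda$, the class $K=[\theta^P_t]$ is critical and
\begin{equation}\label{eq:sel1}
 \pi_t=\hat y,\qquad N_t=N_K,\qquad g^{\theta^P_t}(\hat y)\ge\lambda+\eps_tF^P_t(N_t).
\end{equation}
On $\Lambda$,
\begin{equation}\label{eq:sel2}
 N_t=\emptyset,\qquad g^{\theta^P_t}(\pi_t)\ge\lambda+\eps_t .
\end{equation}
Indeed, fix $R\in\cR$, $n\ge1$ and a union of cells $N$, and consider
\begin{gather*}
 \{(v,y)\in\mathbb V\times\sC\,|\,g^\theta(y)\ge\lambda+1/n\text{ for all }\theta\in\Theta\cap(v+R)\},\\
 \{v\in\mathbb V\,|\,F(N)\le n\gamma(\theta)\text{ for all }\theta=(b,c,F)\in\Theta\cap(v+R)\}.
\end{gather*}
These sets are Borel, as their complements are projections of $\sigma$-compact sets. The first has compact sections, hence a Borel projection and a Borel selector $y(v)$; see \cite[Theorem~28.8]{Kechris95}. By~\eqref{eq:noncrit}, the first family of sets detects the noncritical classes. The second detects the cells which are signals. We take $\eps=1/n$ for the smallest suitable $n$ and compose with the process of Lemma~\ref{le:observe}.

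\emph{Step 2: The surplus.} Since $F^P_t(N_t)$ is finite, \eqref{eq:coeff} bounds it by $C\int|z|^2dF^P_t$. Hence $\Delta X_t\in N_t$ occurs for only finitely many jumps in $[0,T]$. Let $\tau$ be the time of the first such jump, and define
\[
 \tau'=\inf\Big\{t\,\Big|\,\int_0^t\1_\Lambda\,ds>0\Big\},\qquad A_t=\tr[X]_t-\tr[X]_{t\wedge\tau'},
\]
\[
 \rho=\tau\wedge\inf\{t\,|\,A_t>1\}\wedge T,\qquad\eta_t=\int_0^t\eps_s\1_\Lambda(s)\,ds+\frac{\eps_\tau}{J}\,\1_{t\ge\tau}.
\]
None of these depends on $P$. On $\{\rho<T\}$ we have $\rho=\tau$ or $\rho>\tau'$, and therefore $\eta_\rho>0$. Let $V$ be the process $W^\pi_te^{-\lambda t-\eta_t}$, stopped at $\rho$. We show that
\begin{equation}\label{eq:Vrho}
 E^P[U(V_\rho)]\ge0\quad\text{for all }P\in\fP.
\end{equation}
For $x\le J$ we have $U(x)-U(xe^{-\eps/J})\le\eps$. On $[0,\rho]$, the drift rate of $U(V)$ is thus at least
\[
 V_{t-}^p\big(g^{\theta^P_t}(\pi_t)-\lambda-\eps_t\1_\Lambda(t)-\eps_tF^P_t(N_t)\big),
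\]
which is nonnegative by~\eqref{eq:sel1} and~\eqref{eq:sel2}. So $U(V)$ is a local submartingale.

Next, let $q\in[-1,0)$ be such that~\eqref{eq:notrap} holds. This remains true, with the same $M$, when $q$ is moved closer to zero. Consider
\[
 Y_t=(W^\pi_t)^q\,e^{-t-A_t}\,\big(1-\tfrac12\1_{t\ge\tau}\big),\qquad t\le\rho,
\]
and note that $(1+\pi_t^\top z)^q\ge1/J$. For a.e.\ $t\le\tau'$ we are in the case~\eqref{eq:sel1}, and the drift rate of $Y$, divided by $Y_-$, is at most
\[
 qg_q^{\theta^P_t}(\hat y)-1-\frac{F^P_t(N_t)}{2J}\le\Big(|q|M-\frac1{2J}\Big)\big(1+F^P_t(N_t)\big).
\]
For $t>\tau'$, it is at most
\[
 qg_q^{\theta^P_t}(\pi_t)-\tr c_t-\frac1J\int\big(1-e^{-|z|^2}\big)F^P_t(dz).
\]
Here the first term is at most $|q|C(\tr c_t+\int|z|^2dF^P_t)$, by~\eqref{eq:taylor} and $g^{\theta^P_t}(\pi_t)\ge0$. As $\sZ$ is bounded, both rates are nonpositive for small $|q|$, and $Y$ is a local supermartingale. Since $A$ and $\eta$ are bounded on $[0,\rho]$, the ratio $D=Y/V^q$ is bounded and bounded away from zero. Lemma~\ref{le:verify} now yields~\eqref{eq:Vrho}.

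\emph{Step 3: The strategy.} On $\{\rho<T\}$, let $a=1-1/n$ for the smallest $n\ge2$ with $\lambda T/n\le\eta_\rho$, and let $\sigma$ be the corresponding time in Lemma~\ref{le:profit}. On $\{\rho=T\}$, let $a=1/2$ and $\sigma=T$. Set $\hat\pi=\pi\1_{[0,\rho]}+a\hat y\1_{(\rho,\sigma]}$. By the choice of $a$,
\[
 W^{\hat\pi}_Te^{-\lambda T}\ge V_\rho\,e^{-a\lambda(T-\rho)}\,W^{a\hat y}_\sigma/W^{a\hat y}_\rho .
\]
We apply Lemma~\ref{le:profit} for each of the countably many values of $a$ and obtain $E^P[U(W^{\hat\pi}_Te^{-\lambda T})|\cF_\rho]\ge U(V_\rho)$. As $U$ is bounded below, we may take expectations. By~\eqref{eq:Vrho} and Proposition~\ref{pr:value}, $\hat\pi$ is optimal.
\end{proof}

\begin{lemma}
If $p=0$, the measures $\nu_i$ are finite and there is no trap, an optimal strategy exists.
\end{lemma}

\begin{proof}
By Lemma~\ref{le:rec}(i), there is $k$ such that $g^\theta(\hat y/2)\ge\lambda$ whenever $\tr c>k$. We claim that for some $q<0$, the function $g^\theta_q(\hat y)$ is bounded below on $\{\theta\in\Theta\,|\,\tr c\le k\}$. If not, Lemma~\ref{le:rec}(iii) yields $\zeta\in\Theta^\infty\setminus\{0\}$ with $c^\zeta=0$ and $g_0^\zeta(\hat y)\le0$. Let $\hat\theta$ be a worst case. Then $\hat\theta+\zeta\sim\hat\theta$ because the measures are finite, and $\gamma(\hat\theta+\zeta)=0$ because $p=0$. The latter implies condition~(c), so $(\hat\theta,\zeta)$ would be a trap.

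We also have $\hat y/2\in\sS$ by Lemma~\ref{le:compare}. Lemma~\ref{le:verify} shows that it is optimal to hold $\hat y$ when $\tr c_t\le k$ and $\hat y/2$ otherwise.
\end{proof}

\subsection{Necessity}

We use the following classical facts; see \cite{Newman72} and \cite[Theorem~IV.4.39]{JS03}. Let $\theta\sim\theta'$, with $c$ positive definite. If $F\ll F'$, then $P_\theta\ll P_{\theta'}$ on $\cF_T$. Moreover, the Hellinger affinity of the two laws on $\cF_T$ is
\begin{equation}\label{eq:hellinger}
 \exp\Big(-\frac T8\,w^\top c^{-1}w-\frac T2\,H(F,F')^2\Big),\qquad w=b-b'-\int z\,d(F-F').
\end{equation}

An optimal strategy has to equal $\hat y$ under a worst-case law. The point of the next lemma is that this persists after jumps which are impossible under that law, as long as they are not signals.

\begin{lemma}\label{le:force}
If $(\hat\theta,\zeta)$ is a trap and $\pi$ is optimal, then $\pi=\hat y$ holds $P_{\hat\theta+\zeta}\otimes dt$-a.e.\ on $[0,T]$.
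\end{lemma}

\begin{proof}
All laws are restricted to $\cF_T$. Let $K=[\hat\theta]$ and $\hat P=P_{\hat\theta}$, and let $\hat F$ be the L\'evy measure of $\hat\theta$. By averaging finitely many elements of $K$, we find $\bar\theta\in K$ whose L\'evy measure charges every cell charged by some element of $K$. Then $\bar P=P_{\bar\theta}$ dominates $P_\theta$ for all $\theta\in K$.

Let $S$ be the union of the $\hat F$-null cells. For $\theta=(b,c,F)\in K$ we have $F(S)<\infty$. Removing the jumps in $S$ leads to the triplet
\[
 \theta^\circ=\Big(b-\int_Sz\,dF,\ c,\ F|_{S^c}\Big)\sim\hat\theta,
\]
and $P_{\theta^\circ}\ll\hat P$. Let $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the times of the jumps in $S$. Given $n\ge0$ and cells $Z_1,\dots,Z_n\subseteq S$ which are not signals, set
\[
 B_i=\{\tau_i<T,\ \Delta X_{\tau_1}\in Z_1,\dots,\Delta X_{\tau_i}\in Z_i\},\qquad0\le i\le n.
\]
We prove by induction on $n$ that
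\begin{equation}\label{eq:claim}
 \pi_t=\hat y\quad\bar P\otimes dt\text{-a.e.\ on }B_n\cap\{\tau_n<t\le\tau_{n+1}\wedge T\}.
\end{equation}
This suffices: by condition~(c), no jump falls into a signal under $P_{\hat\theta+\zeta}$, and $P_{\hat\theta+\zeta}\ll\bar P$. Suppose that~\eqref{eq:claim} is known for all smaller indices.

\emph{Step 1: Test laws.} Let $\eps>0$ and take $\theta_1,\dots,\theta_n\in K$, with L\'evy measures $F_i$, such that
\begin{equation}\label{eq:test}
 |\theta_i-\hat\theta|\le1,\quad F_i(S)\le1,\quad\|P_{\theta_i^\circ}-\hat P\|_{TV}\le\eps,\quad r_i:=F_i(Z_i)>0.
\end{equation}
The ratio $\gamma(\theta_i)/r_i$ can be made arbitrarily small under these restrictions. Indeed, it can be made arbitrarily small in $K$ because $Z_i$ is not a signal. Replacing $\theta_i$ by $\hat\theta+\delta(\theta_i-\hat\theta)$ does not change the ratio and, by~\eqref{eq:hellinger}, ensures~\eqref{eq:test} for small $\delta>0$.

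Let $Q\in\fP$ be the law with triplet $\theta_i$ on $B_{i-1}\cap\{\tau_{i-1}<t\le\tau_i\}$, $1\le i\le n$, and $\hat\theta$ elsewhere. Then $Q\ll\bar P$. Fix versions under $\bar P$ of
\[
 Y_t=(W^\pi_te^{-\lambda t})^p\qquad\text{and}\qquad\xi=\1_{B_n}\int_{\tau_n}^TY_t\big(\lambda-g^{\hat\theta}(\pi_t)\big)\,dt\ge0 .
\]
The characteristics of $Q$ are bounded. Optimality and~\eqref{eq:ito} therefore give
\[
 E^Q\int_0^TY_t\big(g^{\theta^Q_t}(\pi_t)-\lambda\big)\,dt\ge0.
\]
Where $\theta_i$ is used, the integrand equals $Y_t\gamma(\theta_i)$ by the induction hypothesis. Elsewhere it is nonpositive. With $e_i=E^Q[\1_{B_i}\int_{\tau_i}^TY_t\,dt]$, we obtain $E^Q[\xi]\le\sum_{i=1}^n\gamma(\theta_i)e_{i-1}$. The drift rate of $Y$ is at most $CY$, uniformly under~\eqref{eq:test}. Hence $e_0\le C$ and, by the compensation formula,
\[
 e_i\le CE^Q[\1_{B_i}Y_{\tau_i}]\le CJr_i\,e_{i-1}.
\]
It follows that
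\begin{equation}\label{eq:upper}
 E^Q[\xi]\le C\sum_{i=1}^n\gamma(\theta_i)\,r_1\cdots r_{i-1}.
\end{equation}

\emph{Step 2: A lower bound.} Let $\mu$ be the finite measure $\prod_{i\le n}dt_i\,\mu_{Z_i}(dz_i)$ on $\{0=t_0<t_1<\dots<t_n<T\}$, and let $|\mu|$ be its mass. Let $\mathbb M$ be the image of $\mu\otimes\hat P$ under the map that adds jumps of size $z_i$ at the times $t_i$ to a path. For $n=0$, this means $\mathbb M=\hat P$. By~\eqref{eq:muZ}, the $Q$-law of $(\tau_i,\Delta X_{\tau_i})_{i\le n}$ on $B_n$ is
\[
 \prod_{i\le n}e^{-F_i(S)(t_i-t_{i-1})}\,dt_i\,F_i|_{Z_i}(dz_i)\ \ge\ e^{-T}r_1\cdots r_n\,\mu .
\]
Given these jumps, the rest of the path has independent increments, with triplet $\theta_i^\circ$ on $(t_{i-1},t_i]$ and $\hat\theta$ after $t_n$. Its law is within $n\eps$ of $\hat P$ in total variation. Thus
\begin{equation}\label{eq:lower}
 E^Q[\xi]\ge e^{-T}r_1\cdots r_n\Big(\int\xi\wedge1\,d\mathbb M-n\eps|\mu|\Big).
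\end{equation}

\emph{Step 3: Conclusion.} Suppose that $\int\xi\wedge1\,d\mathbb M>0$. For a fixed small $\eps$, \eqref{eq:upper} and~\eqref{eq:lower} show that
\[
 \sum_{i=1}^n\frac{\gamma(\theta_i)}{r_i}\cdot\frac1{r_{i+1}\cdots r_n}
\]
is bounded away from zero over all choices satisfying~\eqref{eq:test}. However, we can make this sum arbitrarily small by choosing first $\theta_n$, then $\theta_{n-1}$, and so on. Hence $\xi=0$ holds $\mathbb M$-a.e.

As $P_{\bar\theta^\circ}\ll\hat P$ and $\mu_{Z_i}$ is equivalent to $\nu|_{Z_i}$, the restriction of $\bar P$ to $B_n\cap\{\tau_{n+1}>T\}$ is absolutely continuous with respect to $\mathbb M$. Recall that $\hat y$ is the only maximizer of $g^{\hat\theta}$. So on that event, $\pi_t=\hat y$ for a.e.\ $t\in(\tau_n,T]$, $\bar P$-a.s. Finally, $\pi_t$ is $\cF_t$-measurable and $\bar P[\tau_{n+1}>T|\cF_t]>0$ on $\{\tau_n\le t<\tau_{n+1}\}$. This gives~\eqref{eq:claim}.
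\end{proof}

It remains to prove Theorem~\ref{th:exist}(ii). Let $(\hat\theta,\zeta)$ be a trap and suppose that $\pi$ is optimal. By Lemma~\ref{le:class}, the half-line $\Theta'=\{\hat\theta+s\zeta\,|\,s\ge0\}$ lies in $[\hat\theta]$, so its L\'evy laws are dominated by $P_{\hat\theta+\zeta}$ on $\cF_T$. By Lemma~\ref{le:rec}(ii), we have $\inf_{\theta\in\Theta'}g_q^\theta(\hat y)=-\infty$ for all $q<0$. Lemma~\ref{le:ruin} then provides $P\in\fP$ with $P\ll P_{\hat\theta+\zeta}$ on $\cF_T$ and $E^P[W^{\hat y}_T]<1$. By Lemma~\ref{le:force}, $W^\pi_T=W^{\hat y}_T$ holds $P$-a.s. Jensen's inequality gives $E^P[U(W^\pi_T)]<U(1)\le u(1)$, which contradicts the optimality of $\pi$. The proof of Theorem~\ref{th:exist} is complete.

\end{document}
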